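# WHICH COVARIATE DESIGNS IDENTIFY HIDDEN SUBPOPULATIONS IN MIXTURES OF ACCELERATED FAILURE TIME MODELS WITH BOUNDED FOLLOW-UP?

Claude

*Autonomous unpublished manuscript*

Finite mixtures of accelerated failure time models are used to find subpopulations whose survival depends on different covariates. In such studies follow-up ends at a finite time, and only a limited set of covariate profiles is seen. We ask which sets of profiles determine the regression slopes when the error distributions are unspecified. We assume independent censoring, bounded follow-up, distinct slopes, and that failures can occur arbitrarily early in every component. We prove that a bounded design identifies the slopes of all such mixtures with at most $K$ components if and only if no two distinct positive exponential sums with at most $K$ terms agree on it. Uniform lifetimes are therefore a worst case, and the answer does not depend on the length of follow-up. If each slope has at most $q$ nonzero entries among $d$, almost every design of $2K+\min\{2Kq,(2K-1)d\}$ profiles identifies the slopes. For $K,d\ge2$ no smaller number has this property, and no design with fewer than $K\min\{2q,d+1\}$ profiles identifies the slopes. We also characterize the finite designs on which a homogeneous population can be indistinguishable from a heterogeneous one.

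*Key words and phrases.* Accelerated failure time, exponential sums, finite mixture, identifiability, right censoring, sparsity.

## 1. Introduction.

Patients with the same diagnosis may belong to unobserved subtypes in which different genes govern survival. Shokoohi et al. (2019) modelled this situation by a sparse finite mixture of accelerated failure time (AFT) regressions. In right-censored ovarian cancer data they found two components with disjoint sets of active genes. Their error distributions were parametric. They named identification under covariates and censoring as the obstacle to a semiparametric version.

Much is known when the response is fully observed. Hennig (2000) gave a condition on the design, in terms of covering by hyperplanes, that identifies mixtures of normal regressions. Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) treated location mixtures of an unknown symmetric distribution. Hunter and Young (2012) allowed covariates and a common unknown error density. The closest result to ours is that of Ma et al. (2021), who allowed a different mean-zero error density in each component, provided that the slopes are distinct and the covariate support contains an open set. Kitamura and Laage (2018) allowed nonlinear regression functions under conditions on the transforms of the errors.

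These results use the whole conditional distribution of the response. With bounded follow-up, neither its characteristic function nor its moments are available. Work on censored mixtures, such as the recent test for heterogeneity of Kasahara et al. (2026), commonly relies on a parametric family instead.

The difference matters. In Section 3.1 we exhibit a design with a continuum of profiles that identifies every finite mixture from uncensored data. On the same design, with 10% censoring, a homogeneous population with no covariate effect has exactly the same observable distribution as a two-component mixture with disjoint active covariates. This leads us to ask which designs identify the slopes under censoring, and how many profiles they must contain. We are not aware of an earlier treatment of either question.

We answer the first question by a necessary and sufficient condition in which the error distributions and the censoring no longer appear. No smoothness, symmetry or moment assumption is needed. For the second we find the exact threshold for almost every design, and a lower bound for every design. When $d\ge 2q-1$ the two differ by a factor of at most $1+1/q$.

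The principle that a positive solution of a convolution equation forces a real exponential solution is classical. It appears in the work of Choquet and Deny (1960) and Lau and Rao (1982). In the oscillation theory of delay equations it is derived from Landau's theorem on Laplace transforms [Győri and Ladas (1991)], and we follow that idea. Our system, however, is rectangular and may be singular for every value of the transform variable. Only some of its unknowns are positive, and their tails may be arbitrarily heavy.

Section 2 sets out the model and the theorems. Section 3 describes designs that hide heterogeneity, and Section 4 returns to the ovarian cancer study. Section 5 discusses limitations. The theorems are proved in the Supplementary Material that follows it.

## 2. Model and main results.

### 2.1. *A mixture with unspecified errors.*

Let $X$ be a time to event, $Y=\log X$, and $z\in\mathbb R^d$ a covariate profile. A *design* is a nonempty bounded set $\mathcal Z\subset\mathbb R^d$, finite or infinite. A mixture $\Psi$ consists of a finite set $B\subset\mathbb R^d$ of slopes, probabilities $\pi_\beta>0$ summing to one, and distribution functions $F_\beta$, with

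$$
F(t\mid z)=P(Y\le t\mid z)=\sum_{\beta\in B}\pi_\beta F_\beta(t-z^\top\beta). \tag{2.1}
$$

Intercepts and dispersions are absorbed in $F_\beta$. Components with equal slopes are merged, so the order of the mixture is $|B|$. We observe $T=\min\{Y,C\}$ and $\delta=\mathbf 1\{Y\le C\}$, where $C$ is the logarithm of the censoring time. We impose two conditions.

**C.1.** $F_\beta(t)>0$ for every $t\in\mathbb R$ and $\beta\in B$.

**C.2.** Given $z$, the variable $C$ is independent of $Y$. The end of follow-up, $\tau(z)=\sup\{t:P(C\ge t\mid z)>0\}$, is bounded above on $\mathcal Z$.

Condition C.1 holds for log-normal, Weibull, gamma and log-logistic lifetimes. Some such condition is unavoidable, since the slope of a component that fails only after follow-up has ended is not determined.

We fix the censoring distribution. Two mixtures are *equivalent* if they give the same distribution of $(T,\delta)$ at every $z\in\mathcal Z$. Since $P(T\in dt,\delta=1\mid z)=P(C\ge t\mid z)F(dt\mid z)$, equivalence implies

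$$
F(t\mid z)=F'(t\mid z)\qquad\text{for all } z\in\mathcal Z,\ t<\tau(z). \tag{2.2}
$$

Here and below a prime refers to the second mixture. Conversely, equality for all $t\le\tau(z)$ implies equivalence.

For $1\le q\le d$, let $\mathcal B_{K,q}$ be the family of nonempty sets of at most $K$ vectors in $\mathbb R^d$, each with at most $q$ nonzero entries. The case $q=d$ imposes no sparsity. Let $\mathcal M_{K,q}$ be the class of mixtures satisfying C.1 with $B\in\mathcal B_{K,q}$. A design *identifies the slopes* in a class if equivalent members of the class always have the same set $B$. It then also identifies the order and the active covariates of each component.

### 2.2. *A criterion for identification.*

Consider the positive exponential sums

$$
g(z)=\sum_{\beta\in B}a_\beta e^{-z^\top\beta},\qquad a_\beta>0,\quad B\in\mathcal B_{K,q}. \tag{2.3}
$$

We call $\mathcal Z$ *$(K,q)$-separating* if two sums of this form that agree on $\mathcal Z$ must have the same slopes and coefficients.

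Let $F_0$ be any distribution function with $F_0(t)=\kappa e^t$ for $t\le0$, where $\kappa>0$. One example is $\min\{1,e^t\}$, which gives uniform lifetimes. Another is the standard Laplace distribution.

**THEOREM 1.** *Under C.2, the following statements are equivalent for every design $\mathcal Z$.*

(i) *$\mathcal Z$ identifies the slopes in $\mathcal M_{K,q}$.*

(ii) *$\mathcal Z$ identifies the slopes in the subclass in which every $F_\beta$ is a translate of $F_0$.*

(iii) *$\mathcal Z$ is $(K,q)$-separating.*

PROOF. See Supplementary Material S2. □

Statement (iii) does not involve censoring, so no finite extension of follow-up repairs a design that fails. By (ii) with Laplace errors, neither does the assumption of a common symmetric log-concave error distribution.

The main step is the following proposition. It replaces any indistinguishable pair of mixtures by an exponential relation among the same slopes, up to a common scale factor.

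**PROPOSITION 1.** *Let $\Psi$ and $\Psi'$ satisfy C.1 and (2.2), with $B\ne B'$. Then there are $s>0$ and real numbers $c_\beta$, not all zero, such that $c_\beta\ge0$ on $B\setminus B'$, $c_\beta\le0$ on $B'\setminus B$, and*

$$
\sum_{\beta\in B\cup B'}c_\beta e^{-sz^\top\beta}=0\qquad\text{for all }z\in\mathcal Z. \tag{2.4}
$$

PROOF. See Supplementary Material S2. □

### 2.3. *The number of covariate profiles.*

We regard a design $\{z^{(1)},\dots,z^{(m)}\}$ as a point of $\mathbb R^{md}$, and put

$$
m^*=2K+\min\{2Kq,\ (2K-1)d\}.
$$

**THEOREM 2.** *Under C.2, the following hold for the class $\mathcal M_{K,q}$.*

(a) *If $m\ge m^*$, Lebesgue almost every design of $m$ profiles identifies the slopes.*

(b) *If $K,d\ge2$ and $m<m^*$, there is a nonempty open set of designs of $m$ profiles that do not identify the slopes.*

(c) *If $m<K\min\{2q,d+1\}$, no design of $m$ profiles identifies the slopes.*

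(d) *If $d=1$, a design identifies the slopes if and only if it has at least $2K$ distinct points.*

PROOF. See Supplementary Material S3. □

For $K,d\ge2$, the exact threshold for almost every design is thus $(2K-1)(d+1)+1$ without sparsity. When also $d\ge2q$ it is $2K(q+1)$, however large $d$ is, and even the best design needs $2Kq$ profiles.

Once Theorem 1 is available, part (a) is a dimension count of the kind used by Sontag (2002) and Amir et al. (2023). The latter showed that $2K(d+1)+1$ generic analytic moments determine a measure with $K$ atoms, and gave the lower bound $K(d+1)$, which is our bound in (c) when $q=d$. Part (b) shows that our count is exact. Part (c) nearly doubles the parameter count $K(q+1)$ in the sparse case.

Almost every design of the same size also determines the early part of each component.

**THEOREM 3.** *Assume C.2 and let $m\ge m^*$. For almost every design of $m$ profiles, any two equivalent members of $\mathcal M_{K,q}$ satisfy $B=B'$ and*

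$$
\pi_\beta F_\beta(t)=\pi'_\beta F'_\beta(t)\qquad\text{for all }\beta\in B,\quad t<\min_{z\in\mathcal Z}\{\tau(z)-z^\top\beta\}.
$$

PROOF. See Supplementary Material S4. □

The product $\pi_\beta F_\beta$ cannot in general be separated into its factors. Suppose that two components each have error mass to the right of their respective values of $\sup_z\{\tau(z)-z^\top\beta\}$. Some of this mass can be removed from one component and added to the other without changing the observable distribution. The mixing probabilities are then not identified.

## 3. Designs that hide heterogeneity.

### 3.1. *Log-transformed proportions.*

Let $x\in[0.45,0.55]$ be a proportion, let $z=(\log x,\log(1-x))^\top$, and let $U$ be uniform on $(0,1)$. Compare two populations.

- In the first, $X=2U$. There is one component, with slope zero.
- In the second, $X=U/x$ or $X=U/(1-x)$, each with probability $1/2$. There are two components, with slopes $(-1,0)^\top$ and $(0,-1)^\top$.

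For $0\le v\le1.8$, the second population has

$$
P(X\le v\mid z)=\tfrac12vx+\tfrac12v(1-x)=\tfrac12v,
$$

as does the first. If all survivors are censored at time $1.8$, the two populations are equivalent, although 90% of failures are observed.

Without censoring, this design identifies every finite mixture (2.1). To see this, suppose that two mixtures have the same conditional distributions. Put $\mu_\beta=\pi_\beta F_\beta-\pi'_\beta F'_\beta$ for $\beta\in B\cup B'$, with absent terms equal to zero. For imaginary $s$,

$$
\sum_\beta e^{-sz^\top\beta}\int e^{-st}\mu_\beta(dt)=0 .
$$

If some minor of order $|B\cup B'|$ of the matrix $(e^{-sz^\top\beta})_{z,\beta}$ is not identically zero in $s$, its zeros are isolated. Continuity and uniqueness of Fourier transforms then give $\mu_\beta=0$ for all $\beta$.

Otherwise there are real exponential sums $c_\beta(s)$, not all zero, with $\sum_\beta c_\beta(s)e^{-sz^\top\beta}\equiv0$ for every $z\in\mathcal Z$. Let $\lambda_\beta$ be the largest exponent in each nonzero $c_\beta$. The maximum of $\lambda_\beta-z^\top\beta$ must be attained twice, so $\mathcal Z$ lies in finitely many lines. This is impossible, because our arc is strictly concave.

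### 3.2. *One population or several.*

A finite set is in *convex position* if none of its points is a convex combination of the others.

**COROLLARY 1.** *Let $\mathcal Z$ be finite and assume C.2. Among mixtures satisfying C.1, with no bound on order or sparsity, the following statements are equivalent.*

(i) *Some one-component model is equivalent to a mixture with at least two components.*

(ii) *The orthogonal projection of $\mathcal Z$ onto some nonzero subspace is, as a set, in convex position.*

PROOF. Suppose that (i) holds, and apply Proposition 1 with $B'=\{\gamma\}$. All coefficients other than $c_\gamma$ are nonnegative, so $c_\gamma<0$. Hence

$$
\sum_\beta a_\beta e^{-sz^\top(\beta-\gamma)}=1\qquad\text{on }\mathcal Z,
$$

where $a_\beta>0$ and $\beta$ runs over a nonempty subset of $B\setminus\{\gamma\}$. Let $W$ be the span of these vectors $\beta-\gamma$. The left side depends only on the projection of $z$ onto $W$ and is strictly convex on $W$. This gives (ii).

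Conversely, let $w_1,\dots,w_r$ be the distinct projected points. If $r\ge2$, choose affine functions $\ell_i$ on the subspace with $\ell_i(w_i)=0>\ell_i(w_j)$ for $j\ne i$. Their gradients are nonzero and distinct. As $\lambda\to\infty$, the matrix $(e^{\lambda\ell_i(w_j)})$ tends to the identity. For large $\lambda$ there are therefore $a_i>0$ with $\sum_i a_ie^{\lambda\ell_i(w_j)}=1$ for every $j$. If $r=1$, use $(e^\ell+e^{-\ell})/2$, where $\ell$ is affine, nonconstant and zero at $w_1$. In both cases construction (S.4) below gives (i). □

In particular, statement (i) holds for every design of binary covariates, including the full factorial design.

### 3.3. *Light censoring.*

The failures in Theorem 2(b) and (c) do not require heavy censoring. Let $C\equiv\tau$. Suppose that two sums $g,g'$ of the form (2.3), with disjoint slope sets, agree on $\mathcal Z$. Suppose also that all their slopes satisfy

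$$
|(z-z^{(1)})^\top\beta|\le\eta\qquad\text{for all }z\in\mathcal Z. \tag{3.1}
$$

Normalize the sums so that $g(z^{(1)})=1$, and in each mixture take

$$
\pi_\beta=a_\beta e^{-z^{(1)\top}\beta},\qquad F_\beta(t)=\min\{1,\exp(t+z^{(1)\top}\beta-\tau-\eta)\}.
$$

Both mixtures have $F(t\mid z)=e^{t-\tau-\eta}g(z)$ for $t\le\tau$, and the censored fraction is at most $1-e^{-2\eta}$. The proofs of (b) and (c) give (3.1) for any prescribed $\eta>0$. In (b) the open set then depends on $\eta$.

## 4. Implications for the ovarian cancer study.

The data of Shokoohi et al. (2019) contain 396 methylation profiles on $d=9452$ genes. Their fitted model has two components, with two and seven active genes. For $K=2$ and $q=7$, Theorem 2 shows that almost every design of 32 profiles identifies the slopes, and that no design of fewer than 28 does. If the profiles are drawn from a joint density, then with probability one the 396 profiles identify the slopes in $\mathcal M_{4,48}$, since $m^*=392$.

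Under C.1, C.2 and such a sparsity bound, the order and the gene lists are therefore identified without the log-normal assumption. The reported proportions of 67% and 33% have a different status. If both subtypes can outlast follow-up at every profile, the proportions are not identified once the error distributions are unrestricted. These statements concern the conditional distributions at the observed profiles, and say nothing about the precision attainable from 396 patients.

## 5. Closing remarks.

Under C.1 and C.2, identification of the slopes in an infinite-dimensional survival model reduces exactly to uniqueness of interpolation by positive exponential sums. The criterion concerns the whole class $\mathcal M_{K,q}$. A particular mixture may still be identified on a design that is not separating.

The criterion also bears on standard parametric models when follow-up is short. Take two sums (2.3) with disjoint slope sets that agree on a finite design, and give component $\beta$ an exponential lifetime with rate $(a_\beta/\pi_\beta)e^{-z^\top\beta}$. Both lifetime densities equal $g(z)+O(v)$ as $v\downarrow0$. With censoring at a small time $v_0$, the squared Hellinger distance per patient is therefore $O(v_0^3)$. No test consistently distinguishes the two mixtures from $n=o(v_0^{-3})$ patients, even if the expected number of failures, of order $nv_0$, tends to infinity.

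We have not determined the smallest size of a specially chosen identifying design for $d\ge2$. It lies between $K\min\{2q,d+1\}$ and $m^*$. Nor have we studied rates of estimation on separating designs.

## SUPPLEMENTARY MATERIAL

### S1. Three lemmas.

Landau's theorem says that the Laplace transform of a positive measure is singular at its abscissa of convergence, when this is finite [Widder (1941), Chapter II]. We need a version for several measures, with multipliers that may vanish at the abscissa.

**LEMMA S1.** *Let $\nu_1,\dots,\nu_J$ be finite positive measures on $[0,\infty)$, and put $L_j(s)=\int e^{sx}\nu_j(dx)$. Let $p_1,\dots,p_J,E$ be real analytic near $0$, with $p_j(s)>0$ for all small $s>0$. If $\sum_jp_jL_j=E$ on some interval $(-\eta,0)$, then there is $\varepsilon>0$ such that $L_j(\varepsilon)<\infty$ for every $j$.*

PROOF. Write $p_j(s)=s^{r_j}u_j(s)$ with $u_j(0)>0$. Put $m_{j,n}=\int x^n\nu_j(dx)/n!$ for $n\ge0$, and $m_{j,n}=0$ for $n<0$.

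We first show that all these moments are finite. Otherwise let $n\ge1$ be the least integer such that $m_{j,n-r_j}=\infty$ for some $j$. For each $j$ with $h=n-r_j\ge1$, Taylor's formula gives, for $s<0$,

$$
L_j(s)=\sum_{i<h}m_{j,i}s^i+s^hR_j(s),\qquad
R_j(s)=\int\!\!\int_0^1\frac{x^h(1-v)^{h-1}}{(h-1)!}\,e^{vsx}\,dv\,\nu_j(dx).
$$

As $s\uparrow0$, the nonnegative function $R_j(s)$ increases to $m_{j,h}$. The same expansion at one order lower shows that $m_{j,h-1}+sR_j(s)\to m_{j,h-1}<\infty$, so $sR_j(s)\to0$. For each $j$ with $n\le r_j$ we have $p_jL_j=O(|s|^n)$, and we set $R_j=0$. Expanding the analytic functions gives

$$
0=\sum_jp_jL_j-E=Q(s)+s^n\Big\{\sum_ju_j(s)R_j(s)+O(1)\Big\},
$$

where $Q$ is a polynomial of degree less than $n$. The second term is $o(|s|^{n-1})$, so $Q=0$. Thus $\sum_ju_jR_j$ stays bounded. Its terms are nonnegative near $0$ and one of them tends to infinity, which is a contradiction.

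Each $L_j$ now has the asymptotic expansion $\sum_nm_{j,n}s^n$ as $s\uparrow0$. Hence $\sum_jp_jL_j=E$ holds as an identity of formal power series. Write $u_j=\sum_lu_{j,l}s^l$ and $E=\sum_lE_ls^l$. Choose $\rho>0$ so small that

$$
\sum_{l\ge1}|u_{j,l}|\rho^l<u_{j,0}\quad\text{for all }j,\qquad M:=\sum_l|E_l|\rho^l<\infty .
$$

Multiply the identity by $(1-s/\rho)^{-1}$. The coefficient of $s^i$ in $u_j(s)/(1-s/\rho)$ is $\rho^{-i}\sum_{l\le i}u_{j,l}\rho^l>0$, so every contribution to the left side is nonnegative. Comparing coefficients of $s^n$ gives $u_{j,0}\,m_{j,n-r_j}\le M\rho^{-n}$. Therefore $L_j(\rho/2)=\sum_n m_{j,n}(\rho/2)^n<\infty$. □

The next lemma is a form of Motzkin's transposition theorem. Inequalities between vectors are coordinatewise.

**LEMMA S2.** *Let $\mathbb F$ be an ordered field, let the finite set $A$ be the disjoint union of $S$ and $U\neq\emptyset$, and let $W$ be a subspace of $\mathbb F^A$. Then either some $p\in W$ has $p_S=0$ and $p_U>0$, or some $c\in\mathbb F^A$ orthogonal to $W$ has $c_U\ge0$ and $c_U\ne0$.*

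PROOF. Gordan's theorem states that a subspace either contains a strictly positive vector or is orthogonal to a nonzero nonnegative vector [Schrijver (1986), Section 7.8]. It holds over every ordered field, since Fourier–Motzkin elimination does. Apply it to $\{p_U:p\in W,\ p_S=0\}$. In the second alternative, the functional $p\mapsto p_U\cdot c_U$ on $W$ vanishes whenever $p_S=0$. It therefore equals $-p_S\cdot c_S$ for some $c_S$. □

The last lemma is the dimension count of Sontag (2002) and Amir et al. (2023). We include a short proof.

**LEMMA S3.** *Let $\Theta\subset\mathbb R^D$ be open. Let $f$ be real analytic on $\Theta\times\mathbb R^d$, with $f(\theta,\cdot)\not\equiv0$ for every $\theta$. If $m>D$, then for almost every design of $m$ profiles, no function $f(\theta,\cdot)$ vanishes on the whole design.*

PROOF. If $f(\theta,z)=0$, analyticity gives a multi-index $\alpha$ with $\partial_z^\alpha f(\theta,z)=0$ and $\nabla_z\partial_z^\alpha f(\theta,z)\ne0$. Fix $\alpha_1,\dots,\alpha_m$. The points $(\theta,z^{(1)},\dots,z^{(m)})$ satisfying these conditions with $\alpha_j$ at $z^{(j)}$ form a manifold of dimension $D+md-m<md$. Its projection to $\mathbb R^{md}$ is null, and there are countably many choices of the multi-indices. □

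### S2. Proofs of Proposition 1 and Theorem 1.

Let $\mathcal E$ be the ring of functions $\int e^{-st}\mu(dt)$, where $\mu$ is a finite real signed measure of compact support. Its members are entire functions of exponential type. Let $\mathcal P\subset\mathcal E$ be the subring of finite sums $\sum_ib_ie^{\lambda_is}$ with real $b_i,\lambda_i$. It is an integral domain.

PROOF OF PROPOSITION 1. *Step 1: a system of transform equations.* Put $A=B\cup B'$, $S=B\cap B'$ and $U=A\setminus S$, which is nonempty. Let $\sigma_\beta=1$ on $B$ and $\sigma_\beta=-1$ on $B'\setminus B$. Let $\mu_\beta$ be the signed measure with distribution function $\pi_\beta F_\beta-\pi'_\beta F'_\beta$, absent terms being zero. Define

$$
L_\beta(s)=\sigma_\beta\int_{(-\infty,0]}e^{-st}\mu_\beta(dt),\qquad \operatorname{Re}s\le0 .
$$

For $\beta\in U$ we have $L_\beta(s)=\int e^{sx}\nu_\beta(dx)$, where $\nu_\beta$ is a finite positive measure on $[0,\infty)$. By C.1 its support is unbounded.

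By (2.2), the sum over $\beta$ of the translates of $\mu_\beta$ by $z^\top\beta$ vanishes on $(-\infty,\tau(z))$. If each $\mu_\beta$ is first restricted to $(-\infty,0]$, the sum is unchanged near $-\infty$ and vanishes near $+\infty$. It then has compact support. Writing $r_z(s)=(\sigma_\beta e^{-sz^\top\beta})_{\beta\in A}$ as a row vector, we obtain

$$
r_z(s)\cdot L(s)=E_z(s),\qquad \operatorname{Re}s\le0,\quad E_z\in\mathcal E. \tag{S.1}
$$

Let $\mathcal R$ be the set of finite linear combinations of the rows $r_z$, $z\in\mathcal Z$, with coefficients in $\mathcal P$. Define

$$
s_0=\sup\Big\{s\ge0:\int e^{sx}\nu_\beta(dx)<\infty\text{ for all }\beta\in U\Big\}\in[0,\infty].
$$

If $p\in\mathcal R$ and $p_S\equiv0$, then (S.1) and analytic continuation give some $E\in\mathcal E$ with

$$
\sum_{\beta\in U}p_\beta(s)L_\beta(s)=E(s)\qquad\text{for all real }s<s_0. \tag{S.2}
$$

Suppose that the proposition is false. Then, for every $s>0$ and $c\in\mathbb R^A$,

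$$
c_U\ge0\ \text{ and }\ r_z(s)\cdot c=0\text{ for all }z\in\mathcal Z\quad\Longrightarrow\quad c=0. \tag{S.3}
$$

We show that every value of $s_0$ leads to a contradiction.

*Step 2: positive multipliers near $0$ and near $\infty$.* Let $\omega$ stand for $0+$ or $+\infty$. A nonzero member of $\mathcal P$ has a constant nonzero sign near $\omega$. This sign makes the fraction field $\mathbb F$ of $\mathcal P$ an ordered field. Apply Lemma S2 to the $\mathbb F$-span of the rows $r_z$.

In the second alternative we clear denominators by a positive factor. This gives $c\in\mathcal P^A$ with $r_z\cdot c\equiv0$ for all $z$, and with $c_U(s)$ nonnegative and nonzero near $\omega$. Evaluation at such an $s>0$ contradicts (S.3). So the first alternative holds. Clearing denominators again, we obtain $p\in\mathcal R$ with $p_S\equiv0$ and $p_U(s)>0$ for all $s$ near $\omega$.

*Step 3: the case $s_0=0$.* Take $p$ from Step 2 with $\omega=0+$. Lemma S1 applied to (S.2) gives $s_0>0$, a contradiction.

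*Step 4: the case $s_0=\infty$.* Take $p$ from Step 2 with $\omega=+\infty$. For some $M$ and all large $s$, we have $E(s)\le e^{Ms}$ and $p_\beta(s)\ge e^{-Ms}$ for $\beta\in U$. All terms in (S.2) are then positive, so $L_\beta(s)\le e^{2Ms}$. But $L_\beta(s)\ge e^{sx}\nu_\beta([x,\infty))$, and the last factor is positive for every $x$. Taking $x>2M$ gives a contradiction.

*Step 5: the case $0<s_0<\infty$.* Apply Lemma S2 over $\mathbb R$ to the span of the rows $r_z(s_0)$. By (S.3), some $p^0\in\mathcal R$ has $p^0_S(s_0)=0$ and $p^0_U(s_0)>0$. If $S$ is empty, put $p=p^0$.

Otherwise, (S.3) with $c_U=0$ shows that the $S$-parts of the rows $r_z(s_0)$ span $\mathbb R^S$. Choose $|S|$ rows forming a matrix $R=(R_S,R_U)$ such that $\Delta=\det R_S$ does not vanish at $s_0$. Put

$$
p=\Delta\,\{\Delta\,p^0-p^0_S\operatorname{adj}(R_S)R\}\in\mathcal R .
$$

Then $p_S\equiv0$ and $p_U(s_0)=\Delta(s_0)^2p^0_U(s_0)>0$.

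In either case (S.2) shows that each $L_\beta$, $\beta\in U$, stays bounded as $s\uparrow s_0$. By monotone convergence the measures $e^{s_0x}\nu_\beta(dx)$ are finite. Apply Lemma S1 to these measures, with the functions $p_\beta(s_0+\cdot)$ and $E(s_0+\cdot)$. It shows that all the transforms $L_\beta$, $\beta\in U$, converge beyond $s_0$. This final contradiction proves the proposition. □

PROOF OF THEOREM 1. Clearly (i) implies (ii).

Suppose that (i) fails, and take the relation (2.4). It has coefficients of both signs, because $\mathcal Z$ is nonempty. Its positive terms have slopes in $sB$, and its negative terms have slopes in $sB'$. They form two distinct sums of the form (2.3) that agree on $\mathcal Z$. Thus (iii) implies (i).

Finally suppose that (iii) fails. After cancellation we obtain two sums $g,g'$ of the form (2.3), with disjoint nonempty slope sets, that agree on $\mathcal Z$. Give each slope set any positive mixing probabilities. For a common $\varepsilon>0$, define in both mixtures

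$$
F_\beta(t)=F_0(t-\alpha_\beta),\qquad\text{where }\ \kappa\pi_\beta e^{-\alpha_\beta}=\varepsilon a_\beta. \tag{S.4}
$$

Since $\mathcal Z$ is bounded and $\tau$ is bounded above, a small $\varepsilon$ gives $\alpha_\beta\ge\tau(z)-z^\top\beta$ for all $\beta$ and $z\in\mathcal Z$. Then

$$
F(t\mid z)=\varepsilon e^tg(z)=\varepsilon e^tg'(z)=F'(t\mid z)\qquad\text{for }t\le\tau(z),
$$

so (ii) fails. □

### S3. Proof of Theorem 2.

By Theorem 1 it suffices to decide whether the designs are $(K,q)$-separating.

*Part* (a). A design that is not separating lies in the zero set of a function $\sum_{k=1}^Nc_ke^{-z^\top\beta_k}$. Here $2\le N\le2K$, $c_1=1$, and the slopes are distinct with at most $q$ nonzero entries each. Such a function is not identically zero.

If we fix $N$ and sets of $q$ coordinates containing the supports, the family has $N-1+Nq$ parameters. Alternatively, multiplication by $e^{z^\top\beta_1}$ makes the first slope zero and leaves $N-1+(N-1)d$ parameters. The smaller count is at most $m^*-1$. Apply Lemma S3 to each of the finitely many families.

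*Part* (b). Put $N=2K$. Choose sets $I_1,\dots,I_N\subset\{1,\dots,d\}$ of size $q$ such that

$$
1\in I_k\ \ (k<N),\qquad 2\in I_N,\qquad \Big|\bigcap_kI_k\Big|=\max\{0,\ d-N(d-q)\}.
$$

This is immediate if $q=d$. If $q<d$, take $I_N=\{2,\dots,q+1\}$. Then choose the complements of the other sets inside $\{2,\dots,d\}$ so that they cover $\min\{q,(N-1)(d-q)\}$ elements of $I_N$.

Let $f_\theta(z)=\sum_{k=1}^Nc_ke^{-z^\top\beta_k}$, where $\beta_k$ is supported in $I_k$ and $\theta\in\mathbb R^{N(q+1)}$ collects the free parameters. With $\mathbf e_i$ denoting the coordinate vectors, define $\theta^0$ by

$$
\beta_k=-k\mathbf e_1\ \ (k<N),\qquad \beta_N=-\mathbf e_2,\qquad
c_k=\begin{cases}1,&K\le k<N,\\-1,&\text{otherwise.}\end{cases}
$$

The slopes are distinct, and there are $K$ coefficients of each sign. We have $f_{\theta^0}(z)=b(z_1)-e^{z_2}$, where $b(x)=\sum_{k<N}c_ke^{kx}$. Since $K\ge2$, the function $b$ is negative near $-\infty$ and positive near $+\infty$. Let $x_0$ be its largest real zero. Then $f_{\theta^0}$ vanishes on the connected analytic hypersurface

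$$
H=\{z:z_1>x_0,\ z_2=\log b(z_1)\}.
$$

The directional derivatives of $f_\theta$ at $\theta^0$ are the functions $\sum_k\ell_k(z)c_ke^{-z^\top\beta_k}$, where $\ell_k$ is an affine function of the coordinates in $I_k$. Directions correspond bijectively and linearly to tuples $(\ell_1,\dots,\ell_N)$. Suppose that such a derivative vanishes on $H$. Subtracting $\ell_Nf_{\theta^0}$ gives, on $H$,

$$
0=\sum_{k<N}\{\ell_k(z)-\ell_N(z)\}c_ke^{kz_1}=P(z_1)+\sum_{i=2}^dz_iQ_i(z_1),
$$

with entire functions $P$ and $Q_i$. The coordinates $z_3,\dots,z_d$ vary freely on $H$, so $Q_i\equiv0$ for $i\ge3$.

If $Q_2\not\equiv0$, then $\log b=-P/Q_2$ on $(x_0,\infty)$. As $x\downarrow x_0$, the left side is unbounded and of order $|\log(x-x_0)|$, which is impossible for a meromorphic function. Hence $Q_2\equiv0$ and $P\equiv0$. Linear independence of the functions $e^{kx}$ and $xe^{kx}$ gives $\ell_1=\dots=\ell_N$.

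Conversely, equal functions $\ell_k$ give a derivative that vanishes on $H$. Their common value may be any affine function of the coordinates in $\bigcap_kI_k$. The restrictions of the derivatives to $H$ therefore form a space of dimension

$$
N(q+1)-1-\Big|\bigcap_kI_k\Big|=m^*-1 .
$$

For $m<m^*$, we may thus choose $z^{(1)},\dots,z^{(m)}\in H$ whose evaluation functionals on this space are linearly independent. The map $\theta\mapsto(f_\theta(z^{(j)}))_{j\le m}$ then vanishes at $\theta^0$ and has surjective derivative there. By the implicit function theorem, every nearby design lies in the zero set of some $f_\theta$ with $\theta$ near $\theta^0$. This function still has distinct slopes and $K$ coefficients of each sign, so the design is not separating.

By analyticity, the dimension above is unchanged if $H$ is replaced by any nonempty relatively open subset. Taking this subset small enough gives (3.1).

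*Part* (c). We use a median construction of the type familiar from the van Kampen–Flores theorem [Matoušek (2003)]. For $v=(v_1,v_2)$, put $v_3=-v_1-v_2$ and let $\bar v$ be the median of $v_1,v_2,v_3$. Define

$$
\psi(v)=(v_1-\bar v)_+\,(1,0)+(v_2-\bar v)_+\,(0,1)+(v_3-\bar v)_+\,(-1,0).
$$

This map is continuous and at most one of its terms is nonzero, so $\psi(v)$ has at most one nonzero entry. If $\psi(v)=\psi(-v)$, then $(v_i-\bar v)_+=(\bar v-v_i)_+$ for each $i$, and hence $v=0$.

Put $h=\min\{q-1,d-q\}$. Take the product of $h$ copies of $\psi$ with the identity on $\mathbb R^{q-1-h}$, and pad the result with zeros. This gives a continuous map $\phi:\mathbb R^{q-1+h}\to\mathbb R^{d-1}$. Its values have at most $q-1$ nonzero entries, and $\phi(v)\ne\phi(-v)$ for $v\ne0$.

Let $\xi=(u_k,x_k,v^{(k)})_{k\le K}$ range over the sphere of radius $1/3$ in $\mathbb R^{K(q+1+h)}$. For any $\lambda>0$, put

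$$
g_\xi(z)=\sum_{k=1}^K(1+u_k)e^{-z^\top\beta_k(\xi)},\qquad \beta_k(\xi)=\lambda\big(k+x_k,\ \phi(v^{(k)})\big).
$$

This is a sum of the form (2.3). The first entries of its slopes lie in disjoint intervals indexed by $k$, so $g_\xi$ and $g_{-\xi}$ are distinct sums.

The Borsuk–Ulam theorem states that a continuous map from a sphere in $\mathbb R^D$ to $\mathbb R^m$, with $m<D$, takes the same value at some antipodal pair. Apply it to $\xi\mapsto(g_\xi(z^{(j)}))_{j\le m}$. Since $q+1+h=\min\{2q,d+1\}$, the design is not separating. A small $\lambda$ gives (3.1).

*Part* (d). By Rolle's theorem and induction, a nonzero real exponential sum in one variable with at most $2K$ terms has at most $2K-1$ real zeros. Hence $2K$ distinct points suffice. Necessity is part (c) with $q=d=1$. □

### S4. Proof of Theorem 3.

By Theorem 2(a), we may assume that the design identifies the slopes, so that $B=B'$. Almost every design also has the following two properties, simultaneously for all $B\in\mathcal B_{K,q}$.

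**P.1.** For every complex $s$ with $\operatorname{Re}s>0$, the matrix $(e^{-sz^\top\beta})_{z\in\mathcal Z,\beta\in B}$ has full column rank.

**P.2.** For all real numbers $(t_\beta)_{\beta\in B}$, there is $z\in\mathcal Z$ at which the numbers $t_\beta+z^\top\beta$ are distinct.

For P.1, absorb $\operatorname{Re}s$ into the slopes and apply Lemma S3 to

$$
\Big|\sum_{k=1}^Nc_k\exp\{-(1+i\vartheta)z^\top\beta_k\}\Big|^2,\qquad N\le K,\quad c_1=1,\quad c_k\in\mathbb C,\quad\vartheta\in\mathbb R .
$$

Counting as in Theorem 2(a) gives at most $2K-1+\min\{Kq,(K-1)d\}<m^*$ real parameters. For P.2, apply the lemma to the nonzero polynomial $\prod_{\beta\ne\gamma}\{t_\beta-t_\gamma+z^\top(\beta-\gamma)\}$. This needs at most $\min\{K(q+1),(K-1)(d+1)\}<m^*$ parameters.

Define $\mu_\beta$ and $L_\beta$ as in S2. The derivation of (S.1) applies equally when $B=B'$. For every maximal minor $\Delta\not\equiv0$ of the matrix in P.1, Cramer's rule gives

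$$
\Delta(s)L_\beta(s)=E_{\Delta,\beta}(s),\qquad\operatorname{Re}s\le0,\quad E_{\Delta,\beta}\in\mathcal E .
$$

The quotients $E_{\Delta,\beta}/\Delta$ all define the same meromorphic extension of $L_\beta$. By P.1 it has no pole with $\operatorname{Re}s>0$. It is bounded on $\operatorname{Re}s<0$, so it has no pole with $\operatorname{Re}s\le0$ either. The extension is thus entire, and it is bounded on the imaginary axis.

We use two classical facts. First, if the quotient of two entire functions of exponential type is entire, then it has exponential type. This is Lindelöf's theorem [Koosis (1988), Chapter III]. Second, an entire function of exponential type that is bounded on the imaginary axis is the Laplace transform of a compactly supported distribution. This follows from the Phragmén–Lindelöf principle and the Paley–Wiener–Schwartz theorem [Hörmander (1990), Theorem 7.3.1]. By uniqueness of Fourier transforms, the restriction of $\mu_\beta$ to $(-\infty,0]$ has compact support.

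If all $\mu_\beta$ vanish, there is nothing more to prove. Otherwise, for each nonzero $\mu_\beta$, let $t_\beta>-\infty$ be the least point of its support. Apply P.2 to these slopes and numbers. At the resulting $z$, the smallest of the numbers $t_\beta+z^\top\beta$ is attained only once. It therefore belongs to the support of the sum of the translated measures, and by (2.2) it is at least $\tau(z)$.

Hence $t_\beta\ge\tau(z)-z^\top\beta$ for every nonzero $\mu_\beta$. Each $\mu_\beta$ thus vanishes on the interval stated in the theorem. □

## REFERENCES

AMIR, T., GORTLER, S. J., AVNI, I., RAVINA, R. and DYM, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *Adv. Neural Inf. Process. Syst.* **36**. arXiv:2306.06529.

BORDES, L., MOTTELET, S. and VANDEKERKHOVE, P. (2006). Semiparametric estimation of a two-component mixture model. *Ann. Statist.* **34** 1204–1232.

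CHOQUET, G. and DENY, J. (1960). Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* **250** 799–801.

GYŐRI, I. and LADAS, G. (1991). *Oscillation Theory of Delay Differential Equations*. Clarendon Press, Oxford.

HENNIG, C. (2000). Identifiability of models for clusterwise linear regression. *J. Classification* **17** 273–296.

HÖRMANDER, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, Berlin.

HUNTER, D. R., WANG, S. and HETTMANSPERGER, T. P. (2007). Inference for mixtures of symmetric distributions. *Ann. Statist.* **35** 224–251.

HUNTER, D. R. and YOUNG, D. S. (2012). Semiparametric mixtures of regressions. *J. Nonparametr. Stat.* **24** 19–38.

KASAHARA, H., MATSUYAMA, H., SHIMOTSU, K. and TAKEISHI, S. (2026). Testing for unobserved heterogeneity in censored duration models: EM approach. arXiv:2609.36824.

KITAMURA, Y. and LAAGE, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

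KOOSIS, P. (1988). *The Logarithmic Integral I*. Cambridge Univ. Press, Cambridge.

LAU, K.-S. and RAO, C. R. (1982). Integrated Cauchy functional equation and characterizations of the exponential law. *Sankhyā Ser. A* **44** 72–90.

MA, Y., WANG, S., XU, L. and YAO, W. (2021). Semiparametric mixture regression with unspecified error distributions. *TEST* **30** 429–444. arXiv:1811.01117.

MATOUŠEK, J. (2003). *Using the Borsuk–Ulam Theorem*. Springer, Berlin.

SCHRIJVER, A. (1986). *Theory of Linear and Integer Programming*. Wiley, Chichester.

SHOKOOHI, F., KHALILI, A., ASGHARIAN, M. and LIN, S. (2019). Capturing heterogeneity of covariate effects in hidden subpopulations in the presence of censoring and large number of covariates. *Ann. Appl. Stat.* **13** 444–465.

SONTAG, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* **12** 553–583.

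WIDDER, D. V. (1941). *The Laplace Transform*. Princeton Univ. Press, Princeton.
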